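# Exact Learning of General $\mathcal{EL}$ Ontologies: A Tight Subexponential Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that exactly learns arbitrary $\mathcal{EL}$ ontologies from membership and equivalence queries. Let $c$ be the size of the largest concept expression in the target $\mathcal O$. Let $d$ be the largest number of links in a chain of inclusions in which an existential restriction on the right of each inclusion matches one on the left of the next. Up to a factor polynomial in the size of the counterexamples, the algorithm takes $|\mathcal O|^{O(c^{d/(d+1)})}$ steps, and we prove that this exponent is optimal for every $d$. Terminologies have $d\le 1$, so for them the exponent is $O(\sqrt c)$. The bound of Duarte, Konev and Ozaki covers only terminologies, and its exponent is linear in both $c$ and the size of the vocabulary.

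## 1 Introduction

A domain expert can often tell whether a statement about the domain is true without being able to axiomatise the domain. Konev, Lutz, Ozaki and Wolter [8] model the task of extracting an ontology from such an expert in Angluin's exact learning framework [1]. A learner who knows only the vocabulary may ask whether an inclusion follows from the target ontology. It may also submit a hypothesis and, if the hypothesis is wrong, receive an adversarially chosen counterexample.

$\mathcal{EL}$ ontologies are learnable in polynomial time if complex concepts occur only on the left or only on the right of inclusions, but not in general [8]. Duarte, Konev and Ozaki [6, Theorem 2] learn $\mathcal{EL}$ *terminologies* in $O(|\Sigma_{\mathcal O}|^{2c|\Sigma_{\mathcal O}|+2}\cdot m^2)$ steps. Here $\Sigma_{\mathcal O}$ is the vocabulary, $c$ is the size of the largest concept in the target $\mathcal O$, and $m$ is the size of the largest counterexample. Asking about all inclusions in order of size already achieves the exponent $O(c)$, for any $\mathcal{EL}$ ontology. The question is therefore when the exponent can be made sublinear in $c$, and by how much.

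We answer this question in terms of the *interaction depth* $d$ of the target, defined in Section 2. Our algorithm learns every $\mathcal{EL}$ ontology, without knowing $c$ or $d$ and without adding names to the vocabulary. Up to a factor polynomial in $|\mathcal O|$ and $m$, its running time is as follows, where $\sigma=|\Sigma_{\mathcal O}|+2$.

| Target | Running time |
|---|---|
| depth $0$, complex concepts allowed on both sides | polynomial |
| terminology (depth at most $1$) | $(\sigma c)^{O(\sqrt c)}$ |
| any ontology of depth $d$ | $\lvert\mathcal O\rvert^{O(c^{d/(d+1)})}$ |

We also prove that each of the exponents $c^{1/2},c^{2/3},c^{3/4},\dots$ is optimal up to a constant factor, and that logarithmic depth already forces $\sigma^{\Omega(c)}$ steps.

*Related work.* The closest results are those of [6] and [8]. We know of no published bound with an exponent sublinear in $c$, even for terminologies. From these two papers we take the rules that strengthen right-hand sides and the use of injective and surjective homomorphisms to bound the size of counterexamples. Our lower bound iterates a device of [8], which hides a word of roles in a complete tree and makes it derivable from interchangeable concept names.

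The propositional part of our algorithm adapts the Horn learner of Angluin, Frazier and Pitt [2]. Products followed by minimisation are used in [8] and, for learning a concept under a known ontology, in [7]. Balancing small objects against large ones is familiar from subexponential learning of DNF [5]. The graph defining interaction depth is a variant of the graph of rule dependencies [4]. Learning up to query inseparability, a weaker goal than equivalence, is studied in [10].

## 2 Preliminaries

*Description logic.* $\mathcal{EL}$ *concepts* are built from concept names and $\top$ using $C\sqcap D$ and $\exists r.C$, where $r$ is a role name. An *ontology* is a finite set of inclusions $C\sqsubseteq D$. As in [6], it is a *terminology* if every inclusion has a concept name as one of its sides and no concept name is the left-hand side of two inclusions. Sizes are string lengths, with names counting as one symbol. We write $C\sqsubseteq_{\mathcal O}D$ for $\mathcal O\models C\sqsubseteq D$. For a given ontology this is decidable in polynomial time [3].

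An *atom* is a concept name or a restriction $\exists r.C$. Every concept is a conjunction of atoms, its *conjuncts*, and a finite set of atoms stands for its conjunction. The tree $T_C$ has a root labelled with the concept names among the conjuncts of $C$, and an $r$-successor with subtree $T_D$ for each conjunct $\exists r.D$. We identify concepts with isomorphic trees and write $C_u$ for the concept rooted at node $u$.

The *canonical model* $\mathcal I_{C,\mathcal O}$ is obtained from $T_C$ by fairly repeating the following step: if $L\sqsubseteq R\in\mathcal O$ and an element satisfies $L$ but not $R$, glue the root of a copy of $T_R$ to it. The result is a tree-shaped model of $\mathcal O$ whose root satisfies $D$ iff $C\sqsubseteq_{\mathcal O}D$ [6,8].

A concept $E$ *supports* a concept name if that name is a conjunct of $E$. It supports $\exists r.F$ if it has a conjunct $\exists r.G$ with $G\sqsubseteq_{\mathcal O}F$. The next lemma is a form of a standard characterisation of subsumption (cf. [9]).

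**Lemma 1.** *For every concept $C$ there are distinct inclusions $L_1\sqsubseteq R_1,\dots,L_n\sqsubseteq R_n$ in $\mathcal O$ such that, with $R_0=C$:*

1. *every conjunct of $L_i$ is supported by some $R_j$ with $j<i$, and hence $C\sqsubseteq_{\mathcal O}L_i\sqcap R_i$;*
2. *every atom $a$ with $C\sqsubseteq_{\mathcal O}a$ is supported by some $R_j$ with $0\le j\le n$.*

*Proof.* Take a maximal sequence satisfying Point 1. Create an element $e$ belonging to exactly the concept names that are conjuncts of some $R_j$. For each conjunct $\exists r.G$ of some $R_j$, add an $r$-edge from $e$ to the root of a fresh copy of $\mathcal I_{G,\mathcal O}$. Then $e$ satisfies an atom iff some $R_j$ supports it. So $e$ satisfies every $R_j$, and by maximality the interpretation is a model of $\mathcal O$. Point 2 follows. □

*Interaction depth.* An inclusion $\alpha\in\mathcal O$ *feeds* $\beta\in\mathcal O$ if some $\exists r.G$ occurs in the right-hand side of $\alpha$, some $\exists r.F$ occurs in the left-hand side of $\beta$, and $G\sqsubseteq_{\mathcal O}F$. The *interaction depth* $d$ of $\mathcal O$ is the largest number of edges on a path in this graph, and is $\infty$ if the graph has a cycle or loop.

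**Example 1.** (a) In a terminology no inclusion has role names on both sides. Thus $d\le1$, even if the terminology is recursive.

(b) The ontology consisting of $\mathsf{Parent}\sqsubseteq\exists\mathsf{hasChild}.\mathsf{Human}$, $\exists\mathsf{hasChild}.\top\sqsubseteq\exists\mathsf{receives}.\mathsf{Benefit}$ and $\exists\mathsf{receives}.\top\sqsubseteq\mathsf{Claimant}$ has depth $2$. Its second inclusion alone has depth $0$.

Normalisation reduces any ontology to depth at most $1$. This does not help a learner, since it introduces names unknown to the oracle.

*Subsumption learning framework.* The learner is given the vocabulary $\Sigma_{\mathcal O}$ of a nonempty target $\mathcal O$. All queries and counterexamples are over $\Sigma_{\mathcal O}$. A *membership query* asks whether $C\sqsubseteq_{\mathcal O}D$. An *equivalence query* submits an $\mathcal{EL}$ ontology $\mathcal H$. Unless $\mathcal H\equiv\mathcal O$, it is answered by a *counterexample*, an inclusion entailed by exactly one of $\mathcal H$ and $\mathcal O$. The learner must output an ontology equivalent to $\mathcal O$.

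Learners are deterministic. An oracle call costs one step, but a query posed within the first $T$ steps has size at most $T$. As in [6,8], time bounds must hold at every moment of a run, with $m$ the size of the largest counterexample received so far.

Throughout, $c$ is the size of the largest concept in $\mathcal O$ and $\sigma=|\Sigma_{\mathcal O}|+2$. We let $g$ be one plus the number of inclusions of $\mathcal O$ with a role name on the right. For terminologies, $g\le\sigma$.

## 3 Learning general $\mathcal{EL}$ ontologies

Algorithm 1 takes a threshold $t\ge1$, which we choose at the end of the section. An atom is *small* if it contains at most $t$ occurrences of concept and role names, and *large* otherwise. The set $\mathcal S$ of small atoms over $\Sigma_{\mathcal O}$ contains all concept names of $\Sigma_{\mathcal O}$ and can be listed in time $\sigma^{O(t)}$.

The learner keeps a set of atoms $\mathcal F\supseteq\mathcal S$ that contains every atom occurring in one of its members. For a concept $C$, put

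$$\mathrm{cl}(C)=\{a\in\mathcal F\mid C\sqsubseteq_{\mathcal O}a\},\qquad \mathrm{supp}(C)=\{a\in\mathcal F\mid C\text{ supports }a\}.$$

Both sets can be computed with membership queries. The learner also keeps a list $X_1,\dots,X_\ell$ of subsets of $\mathcal F$. Its hypothesis is always

$$\mathcal H=\{a\sqsubseteq \mathrm{cl}(a)\mid a\in\mathcal F\}\cup\{X_i\sqsubseteq \mathrm{cl}(X_i)\mid 1\le i\le \ell\}.$$

Since $\mathcal O\models\mathcal H$, every counterexample is entailed by $\mathcal O$ and not by $\mathcal H$.

Define $\mathrm{cl}_{\mathcal H}$ like $\mathrm{cl}$, with $\mathcal H$ in place of $\mathcal O$. A concept $C$ is *settled* if $\mathrm{cl}_{\mathcal H}(C)=\mathrm{cl}(C)$. It is a *gap* if $\mathrm{cl}(C)\not\subseteq\mathrm{cl}(\mathrm{supp}(C))$. A gap shows that $\mathcal F$ lacks an atom needed on a left-hand side. The procedures Refine, Left and Right are defined below.

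---

**Algorithm 1** Learning an $\mathcal{EL}$ ontology with threshold $t$

**Input:** $\Sigma_{\mathcal O}$ and $t$. **Output:** an ontology $\mathcal H\equiv\mathcal O$.

1. Set $\mathcal F=\mathcal S$ and let the list be empty.
2. **While** the equivalence query for $\mathcal H$ returns a counterexample:
   - Call Right on the counterexample. It returns a new atom or an unsettled concept.
   - If it returned an unsettled concept, call Refine on that concept.
   - If Refine returned a gap, call Left on the gap. It returns a new atom.
   - If a new atom was returned, add it and all atoms occurring in it to $\mathcal F$, and empty the list.
3. **Return** $\mathcal H$.

---

Say that $\alpha$ *$t$-feeds* $\beta$ if it feeds $\beta$ through a large restriction $\exists r.F$ of $\beta$. Let $d_t\le d$ be the depth of this subgraph. Up to and including Theorem 1 we assume that $d_t$ is finite. Put

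$$k=\lfloor c/t\rfloor,\qquad K_j=k+k^2+\dots+k^j,\qquad K=K_{d_t},\qquad M=|\mathcal O|+\sigma^t+(2cg)^K,$$

where $K_0=0$. If $d_t\ge 1$ then $k\ge1$, so in all cases $d_t\le K$. We will show that Algorithm 1 runs in time polynomial in $M$ and $m$.

**Trees labelled with small atoms.** An *$\mathcal S$-tree* $G$ is a finite tree whose edges carry role names and whose nodes $u$ carry sets $l(u)\subseteq\mathcal S$. We also read it as a concept: $G_u$ is the conjunction of $l(u)$ and of $\exists r.G_v$ for all $r$-successors $v$ of $u$. We write $E\to G$ if there is a *homomorphism* from $E$ to $G$, that is, a map $h$ preserving the root and the labelled edges with $l(u)\subseteq l(h(u))$. This can be tested in polynomial time and implies $\emptyset\models G\sqsubseteq E$.

The tree $G$ is *saturated* if $l(u)=\{a\in\mathcal S\mid G_u\sqsubseteq_{\mathcal O}a\}$ for all $u$. We use three constructions.

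- For a concept $C$, the tree $C^*$ is $T_C$ with each node $u$ labelled by $\{a\in\mathcal S\mid C_u\sqsubseteq_{\mathcal O}a\}$. It is saturated and equivalent to $C$ under $\mathcal O$. If $G$ is saturated, then $G^*$ consists of $G$, with unchanged labels, and a copy of $F^*$ attached to $u$ by an $r$-edge for each $\exists r.F\in l(u)$.
- $G-v$ results from deleting a leaf $v$. The root never counts as a leaf.
- The product $G\times G'$ consists of the pairs of nodes reachable from the pair of roots along equally labelled edges. The label of a pair is the intersection of the two labels. We have $E\to G\times G'$ iff $E\to G$ and $E\to G'$.

The last two constructions preserve saturation, because they only weaken the concept at each node.

The *rank* of an $\mathcal S$-tree is the pair $(\text{number of nodes},\,-\sum_u|l(u)|)$, ordered lexicographically. Trees with at most $n$ nodes have at most $n(n|\mathcal S|+1)$ different ranks.

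**Lemma 2.** *Let $G$ be saturated and $E\to G^*$. If $G-v\not\sqsubseteq_{\mathcal O}E$ for all leaves $v$ of $G$, then $E$ is isomorphic to $G$ or has greater rank.*

*Proof.* If the image of $E$ missed a leaf $v$ of $G$, it would miss everything below $v$ in $G^*$. Then $E\to(G-v)^*$ and so $G-v\sqsubseteq_{\mathcal O}E$. Hence the image contains all nodes of $G$. If $E$ has no more nodes than $G$, the homomorphism is a bijection onto $G$. It is then an isomorphism unless $E$ has fewer labels. □

**Patterns.** Patterns describe the ways in which a left-hand side can come to hold. They are used only in the analysis. Let $F=L_u$, where $L$ is a left-hand side in $\mathcal O$. A *pattern of $F$* is obtained by choosing one $\mathcal S$-tree for each conjunct $a$ of $F$, as follows, and identifying the roots.

- (P1) If $a$ is small, take a single node labelled $\{a\}$.
- (P2) If $a=\exists r.F'$ is large, one may take an unlabelled root with an $r$-edge to a pattern of $F'$.
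- (P3) If $a$ is large, one may instead take a pattern of $L'$, where $L'\sqsubseteq R'\in\mathcal O$ and $R'$ supports $a$.

The only pattern of $\top$ is an unlabelled node. Let $\mathcal P$ be the set of all patterns of all such $F$. By induction, every pattern $p$ of $F$ satisfies $p\sqsubseteq_{\mathcal O}F$, and the subtrees at the successors of its root belong to $\mathcal P$.

**Lemma 3.** *We have $|\mathcal P|\le|\mathcal O|(2cg)^K$, and every pattern has at most $n_0=c(K+1)$ nodes.*

*Proof.* Let $F$ come from an inclusion $\beta$ such that all $t$-feeding paths ending in $\beta$ have at most $j$ edges. We show by induction on $j$ that $F$ has at most $(2cg)^{K_j}$ patterns, each with at most $c(K_j+1)$ nodes.

An inclusion used in (P3) for an atom of $F$ $t$-feeds $\beta$. So for $j=0$ there is one pattern, with at most $c$ nodes. For $j>0$, the occurrences of atoms in $F$ at which (P3) is used are large and pairwise disjoint, so there are at most $k$ of them. The pattern is determined by these occurrences, together with an inclusion and a pattern for each. The number of patterns is therefore at most

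$$\bigl(1+cg(2cg)^{K_{j-1}}\bigr)^k\le(2cg)^{k(K_{j-1}+1)}=(2cg)^{K_j}.$$

Each has at most $c+kc(K_{j-1}+1)=c(K_j+1)$ nodes. □

**Lemma 4.** *Let $\mathrm{supp}(C)\subseteq X\subseteq\mathcal F$ and $\mathrm{cl}(C)\not\subseteq X$. Then there are $p\in\mathcal P$ and $a\in\mathcal F\setminus X$ such that $p\to C^*$, the root label of $p$ is contained in $X$, and $p\sqsubseteq_{\mathcal O}a$.*

*Proof.* Fix a sequence as in Lemma 1 for every concept $C$.

*Claim.* Let $C$ be any concept and let $F=L_u$ for a left-hand side $L$. If each conjunct of $F$ is supported by one of $R_0,\dots,R_i$, then $F$ has a pattern $p\to C^*$ such that each atom in the root label of $p$ is supported by one of $R_0,\dots,R_i$.

We use induction on the height of $T_C$ and then on $i$. Consider a conjunct $a$ of $F$.

- If $a$ is small, use (P1). Since $C\sqsubseteq_{\mathcal O}a$, the atom labels the root of $C^*$.
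- If $a=\exists r.F'$ is large and supported by $R_0=C$, the root has an $r$-successor $v$ with $C_v\sqsubseteq_{\mathcal O}F'$. Point 2 of Lemma 1 and the induction hypothesis for $C_v$ give a pattern of $F'$ mapping to $(C_v)^*$. Use (P2).
- If $a$ is large and supported by $R_j$ with $1\le j\le i$, Point 1 allows us to apply the induction hypothesis to $L_j$ and $j-1$. Use (P3).

This proves the claim.

Now take the least $i$ such that $R_i$ supports an atom $a\in\mathcal F\setminus X$. It exists by Point 2, and $i\ge1$ because $\mathrm{supp}(C)\subseteq X$. Apply the claim to $L_i$ and $i-1$. The root label of the resulting pattern $p$ lies in $\mathcal S\subseteq\mathcal F$, and hence in $X$ by minimality of $i$. Finally, $p\sqsubseteq_{\mathcal O}L_i\sqsubseteq_{\mathcal O}R_i\sqsubseteq_{\mathcal O}a$. □

**Refining the list.** For $X,Y\subseteq\mathcal F$, let $X\otimes Y$ be $X^*\times Y^*$ with its root label replaced by $X\cap Y\cap\mathcal S$. Given an unsettled concept $C$, the procedure Refine does the following.

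1. Replace $C$ by an unsettled $C_u$ of least height and put $X=\mathrm{cl}_{\mathcal H}(C)$. If $\mathrm{cl}(X)=X$, return $C$.
2. Find the least $j$ with $\mathrm{cl}(X_j\cap X)\not\subseteq X$ and replace $X_j$ by $X_j\cap X$. If there is no such $j$, append $X$ to the list.
3. If some $X_i\otimes X_j$ with $i<j$ is a gap, return it. Otherwise return nothing.

**Lemma 5.** *Every concept returned by Refine is a gap. While $\mathcal F$ is unchanged, at most $|\mathcal P||\mathcal F|(|\mathcal F|+1)$ calls return nothing.*

*Proof.* In Step 1 we have $\mathrm{supp}(C)\subseteq X$. This is clear for concept names. If $\exists r.F\in\mathcal F$ is supported through a successor $v$, then $C_v$ is settled and the conjuncts of $F$ are in $\mathcal F$, so $C_v\sqsubseteq_{\mathcal H}F$. Thus, if $\mathrm{cl}(X)=X$, then $\mathrm{cl}(\mathrm{supp}(C))\subseteq X\subsetneq\mathrm{cl}(C)$ and $C$ is a gap.

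The list has three invariants:

- (i) $\mathrm{cl}(a)\subseteq X_i$ for all $a\in X_i$;
- (ii) $\mathrm{cl}(X_i)\neq X_i$;
- (iii) $\mathrm{cl}(X_i\cap X_j)\subseteq X_j$ for $i<j$.

Property (i) holds for $X$ by the definition of $\mathcal H$ and is preserved by intersections. Property (ii) follows from the tests in Steps 1 and 2. For (iii), appending $X$ is safe by the test in Step 2, and shrinking the earlier set of a pair is harmless. If $X_j$ is replaced and $i<j$, then $\mathrm{cl}(X_i\cap X_j\cap X)$ lies in $X_j$ by (iii) and in $X$ by minimality of $j$.

Each replacement strictly shrinks $X_j$, since $X_j\subseteq X$ would give $\mathrm{cl}(X_j)\subseteq\mathrm{cl}_{\mathcal H}(X)=X$. So it suffices to show that Step 3 finds a gap whenever $\ell>|\mathcal P||\mathcal F|$.

By (i) and (ii), Lemma 4 applies with both $C$ and $X$ equal to $X_i$. If $\ell>|\mathcal P||\mathcal F|$, it yields the same pair $(p,a)$ for two indices $i<j$. Then $p\to X_i\otimes X_j$, so $a\in\mathrm{cl}(X_i\otimes X_j)$. Every conjunct of $X_i\otimes X_j$ follows under $\mathcal O$ from a single member of $X_i$, and also from a single member of $X_j$. By (i), $\mathrm{supp}(X_i\otimes X_j)\subseteq X_i\cap X_j$. By (iii), $\mathrm{cl}(\mathrm{supp}(X_i\otimes X_j))\subseteq X_j$. As $a\notin X_j$, this is a gap. □

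**New atoms on the left.** The procedure Left receives a gap $C$. Put $X=\mathrm{cl}(\mathrm{supp}(C))$, and say that a concept $B$ *escapes* if $\mathrm{cl}(B)\not\subseteq X$. Thus $C$ escapes and $X$ does not.

Starting from $B=X$, conjoin the conjuncts of $C$ to $B$ one at a time, and stop just before $B$ would escape. The concept names among these conjuncts are in $X$, so the offending conjunct has the form $\exists r.C'$. Set $G=(C')^*$. Then *scan* the following trees $G'$, taking all leaf deletions first.

*Leaf deletion:* $G'=G-v$, for each leaf $v$ of $G$.

*Product:* $G'=G^*\times E^*$, for each $\exists r.E$ returned by an earlier call of Left such that $G\not\to E^*$.

If $B\sqcap\exists r.G'$ escapes, replace $G$ by $G'$ and begin a new scan. Otherwise replace $B$ by $B\sqcap\exists r.G'$ and continue the scan. When a scan is completed, return $\exists r.G$ and remember $G$ as an $\mathcal S$-tree.

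**Lemma 6.** *Let $\Lambda=n_0(n_0|\mathcal S|+1)$. Left is called at most $\sigma|\mathcal P|\Lambda$ times. Each call takes time polynomial in $M$, $|\mathcal H|$ and $|C|$, and its final tree $G$ has at most $n_0$ nodes.*

*Proof.* During the scans, $G$ is saturated, $B$ does not escape, and $B\sqcap\exists r.G$ escapes. Moreover, $C'\sqsubseteq_{\mathcal O}G$, so $\mathrm{supp}(\exists r.G)\subseteq \mathrm{supp}(C)\subseteq X$. Since also $\mathrm{supp}(B)\subseteq \mathrm{cl}(B)\subseteq X$, Lemma 4 applies to $B\sqcap\exists r.G$.

The resulting pattern $p$ escapes, so $B\not\sqsubseteq_{\mathcal O}p$. Its root label lies in $X$ and therefore follows from $B$. Hence some branch of $p$ does not follow from $B$, and this branch must be mapped into $G^*$. At every moment, then, there is a *witness* $q\in\mathcal P$ with

$$q\to G^*\qquad\text{and}\qquad B\not\sqsubseteq_{\mathcal O}\exists r.q.$$

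Call $G$ *trimmed* once its scan has passed all leaf deletions. Then every $\exists r.(G-v)$ is a conjunct of $B$, so $G-v\not\sqsubseteq_{\mathcal O}q$. By Lemma 2, $G$ has no more nodes than $q$, and thus at most $n_0$.

Let $G_1,G_2$ be consecutive trimmed trees in one call. The tree $G_2$ results from some $G_1^*\times E^*$ by leaf deletions. Hence $G_2\to G_1^*$ and $G_2\to E^*$. As $G_1\not\to E^*$, the two trees are not isomorphic. Also $G_1-v\not\sqsubseteq_{\mathcal O}G_2$ for all leaves $v$, because $B$ has the conjunct $\exists r.(G_1-v)$ and $B\not\sqsubseteq_{\mathcal O}\exists r.G_2$. By Lemma 2 the rank increases. So a call has at most $\Lambda$ trimmed trees.

Next, suppose that an earlier and a later call return $\exists r.E$ and $\exists r.G$ with the same final witness $q$. Then $q\to G^*\times E^*$, so this product was not conjoined to $B$ in the last scan of the later call. Therefore $G\to E^*$. Since $G\sqsubseteq_{\mathcal O}q$ and $E-v\not\sqsubseteq_{\mathcal O}q$, we have $E-v\not\sqsubseteq_{\mathcal O}G$ for all leaves $v$ of $E$. If $G$ and $E$ were isomorphic, then $\exists r.G$ would be in $\mathcal F$, hence in $\mathrm{supp}(\exists r.G)\subseteq X$, and $B$ would escape. By Lemma 2, $G$ has greater rank than $E$. Thus each pair $(r,q)$ accounts for at most $\Lambda$ calls.

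Finally, products are formed only from trimmed trees, so they have at most $n_0^2(1+t|\mathcal S|)^2$ nodes. Each call therefore makes polynomially many scans, and each scan adds polynomially many conjuncts of polynomial size to $B$. □

**New atoms on the right.** A *strengthening* of an $\mathcal S$-tree $D$ results from adding a new small atom to one label, or from identifying two $s$-successors of one node. An $s$-successor $v$ of $u$ is *redundant* if $l(u)\sqsubseteq_{\mathcal O}\exists s.D_v$. For an inclusion $C\sqsubseteq\exists r.D$ entailed by $\mathcal O$, we use the following versions of the rules of [6,8].

*Saturation and sibling merging:* replace $D$ by a strengthening $D'$ if $C\sqsubseteq_{\mathcal O}\exists r.D'$.

*Decomposition:* delete the subtree at a redundant node.

Each application adds a label or reduces the number of nodes, so only polynomially many applications are possible.

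The procedure Right receives a counterexample $C\sqsubseteq D$. It treats $D$ as an $\mathcal S$-tree, initially $T_D$.

1. If $C$ is unsettled, return $C$.
2. As $C$ is settled, $\mathcal H$ derives the root label of $D$ from $C$. So the root has an $r$-successor $v$ for which $C\sqsubseteq\exists r.D_v$ is a counterexample. Replace $D$ by $D_v$. If $C$ has a conjunct $\exists r.C'$ with $C'\sqsubseteq_{\mathcal O}D$, restart with the counterexample $C'\sqsubseteq D$.
3. Apply the rules exhaustively to $C\sqsubseteq\exists r.D$. Before each decomposition, test whether $\mathcal H\models l(u)\sqsubseteq\exists s.D_v$. If not, restart with this counterexample.
4. For each $\exists r.E$ returned earlier in this step, in turn, replace $D$ by $D\sqcap E$ (identifying the roots) if $C\sqsubseteq_{\mathcal O}\exists r.(D\sqcap E)$. Then apply the rules exhaustively, without the test. Return $\exists r.D$ and remember $D$ as an $\mathcal S$-tree.

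Call an $\mathcal S$-tree $D$ *essential for* a concept $R$ if $R\sqsubseteq_{\mathcal O}D$, no strengthening $D'$ of $D$ satisfies $R\sqsubseteq_{\mathcal O}D'$, and $D$ has no redundant node.

**Lemma 7.** *Let $E$ be essential for $R$, let $R\sqsubseteq_{\mathcal O}D$, and let $h$ be a homomorphism from $E$ to $D$. Then $h$ is injective, $l(h(u))=l(u)$ for all $u$, and no node in the image of $h$ is redundant.*

*Proof.* If $h$ identifies two nodes, it identifies two siblings. In that case, and also if $l(h(u))\ne l(u)$ for some $u$, a strengthening of $E$ maps to $D$ and so follows from $R$. This is impossible. If $v$ is an $s$-successor of $u$ and $h(v)$ is redundant, then

$$l(u)=l(h(u))\sqsubseteq_{\mathcal O}\exists s.D_{h(v)}\sqsubseteq_{\mathcal O}\exists s.E_v.$$

So $v$ is redundant in $E$, which is also impossible. □

**Lemma 8.** *If $\exists r.R$ is a conjunct of a right-hand side in $\mathcal O$, then every tree essential for $R$ has at most $n_1=c(2cg)^{d_t}$ nodes.*

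*Proof.* Let $f(R)$ be the supremum of the numbers of nodes of trees essential for $R$. For $\alpha\in\mathcal O$, let $W(\alpha)$ be the sum of $f(R')$ over the conjuncts $\exists s.R'$ of its right-hand side. Write $\alpha\prec\beta$ if there is a nonempty $t$-feeding path from $\alpha$ to $\beta$.

Let $R$ be the concept at any node of the right-hand side of $\alpha$, and let $D$ be essential for $R$. The root label $\Gamma$ of $D$ consists of all small atoms that follow from $R$. Let $\beta_i=(L_i\sqsubseteq R_i)$ be the sequence of Lemma 1 for $R_0=R$.

*Claim.* If $\Gamma\not\sqsubseteq_{\mathcal O}L_i$, then $\alpha\prec\beta_i$.

Take a conjunct $a$ of $L_i$ with $\Gamma\not\sqsubseteq_{\mathcal O}a$. Since $R\sqsubseteq_{\mathcal O}a$, it is large. It is supported by some $R_j$ with $j<i$. If $j=0$, then $\alpha$ $t$-feeds $\beta_i$. Otherwise $\beta_j$ $t$-feeds $\beta_i$ and $\Gamma\not\sqsubseteq_{\mathcal O}L_j$, so the claim follows by induction on $i$.

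Let $v$ be an $s$-successor of the root of $D$. By Lemma 1, some $R_i$ has a conjunct $\exists s.R'$ with $R'\sqsubseteq_{\mathcal O}D_v$. Assign such a conjunct to $v$. If $i\ge1$, then $\Gamma\not\sqsubseteq_{\mathcal O}L_i$ because $v$ is not redundant, and so $\alpha\prec\beta_i$.

Since $R\sqsubseteq_{\mathcal O}\exists s.R'$, a strengthening of $D_v$ following from $R'$ would give a strengthening of $D$ following from $R$. So $D_v$ is essential for $R'$. Likewise, no two successors are assigned the same conjunct, as they could then be merged. Hence

$$f(R)\le 1+\sum_{\exists s.R'\text{ conjunct of }R}f(R')+\sum_{\beta:\,\alpha\prec\beta}W(\beta).$$

Unfolding this over the at most $c$ nodes of the right-hand side gives $W(\alpha)\le c\,(1+\sum_{\beta:\,\alpha\prec\beta}W(\beta))$. Fewer than $g$ inclusions have $W(\beta)\neq0$. By induction on $j$, we get $W(\alpha)\le c(2cg)^j$ whenever all $t$-feeding paths from $\alpha$ have at most $j$ edges. □

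**Lemma 9.** *Right reaches Step 4 at most $|\mathcal O|n_1$ times, and the trees returned there have at most $n_1$ nodes. Each call takes time polynomial in $M$, $|\mathcal H|$ and $m$.*

*Proof.* Consider a call that returns $\exists r.D$ in Step 4, and let $D_0$ be the tree at the end of Step 3. The test in Step 3 ensures that $C\sqsubseteq\exists r.D_0$ is a counterexample.

Steps 3 and 4 never weaken the tree under $\mathcal O$. So, by Step 2, $C$ does not support $\exists r.D$. By Lemma 1, some right-hand side in $\mathcal O$ has a conjunct $\exists r.R$ with $C\sqsubseteq_{\mathcal O}\exists r.R$ and $R\sqsubseteq_{\mathcal O}D$. Call it the *owner* of the call. All intermediate trees in Step 4 follow from $R$. Since the rules were applied exhaustively, both $D_0$ and $D$ are essential for $R$. By Lemma 8, $D$ has at most $n_1$ nodes.

Once a tree essential for $R$ maps to the current tree in Step 4, it continues to do so. This is clear for conjunction and strengthening, and holds for decomposition by Lemma 7. In particular $D_0\to D$, so $C\sqsubseteq\exists r.D$ is a counterexample. As $C$ is settled, $\exists r.D\notin\mathcal F$.

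Let $\exists r.E$ be returned by an earlier call with the same owner. Then $E$ is essential for $R$, and it is conjoined in Step 4 because both $E$ and the current tree follow from $R$. Thus $E\to D$. The two trees are not isomorphic, since $\exists r.E\in\mathcal F$. By Lemma 7, $D$ has more nodes than $E$. So each of the at most $|\mathcal O|$ owners accounts for at most $n_1$ calls.

For the running time, every restart reduces the number of nodes on the right. The left-hand side is always a subconcept of the original one or of a conjunction of distinct small atoms. □

Putting the three procedures together gives a bound for every threshold.

**Theorem 1.** *If $d_t$ is finite, Algorithm 1 with threshold $t$ learns $\mathcal O$ in time polynomial in $|\mathcal O|$, $m$, $\sigma^t$ and $(2cg)^K$. The polynomial does not depend on $t$ or $d_t$.*

*Proof.* By Lemmas 3, 6 and 9 and $d_t\le K$, the number and size of the new atoms are polynomial in $M$. The same then holds for $\mathcal F$. An iteration that yields no new atom contains a call of Refine that returns nothing. By Lemma 5, the number of iterations and the size of $\mathcal H$ are therefore polynomial in $M$. Each iteration takes time polynomial in $M$ and $m$, and the loop ends only when $\mathcal H\equiv\mathcal O$. □

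Balancing the two exponential terms yields our main result. For $d=\infty$, read $d/(d+1)$ as $1$.

**Theorem 2.** *There is an algorithm that, given only $\Sigma_{\mathcal O}$, exactly learns every $\mathcal{EL}$ ontology $\mathcal O$ in*

$$\mathrm{poly}(|\mathcal O|,m)\cdot(\sigma cg)^{O(c^{d/(d+1)})}\ \le\ \mathrm{poly}(m)\cdot|\mathcal O|^{O(c^{d/(d+1)})}$$

*steps, where $d$ is the interaction depth of $\mathcal O$. All implied constants are absolute.*

*Proof.* Put $e=c^{d/(d+1)}$. If $e\ge c/2$, take $t=c$. Then $\mathcal O$ contains no large atom, so $d_t=K=0$. Otherwise take $t=\lceil e\rceil$. With $\kappa=c/e=c^{1/(d+1)}>2$, we have $k\le\kappa$ and

$$K\le\kappa+\dots+\kappa^d\le2\kappa^d=2e.$$

In both cases $t,K\le2e$, and Theorem 1 gives a bound $T\ge 2^t$ of the required form.

The learner does not know this threshold. In round $j=1,2,\dots$ it runs Algorithm 1 from scratch for $2^j$ steps with each threshold $1,\dots,j$. It stops when an equivalence query succeeds. No round with $2^j\ge T$ can finish without success, so the time used is always polynomial in $T$. □

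For terminologies, the hypotheses can be kept within the target class.

**Corollary 1.** *$\mathcal{EL}$ terminologies are exactly learnable in $\mathrm{poly}(|\mathcal O|,m)\cdot(\sigma c)^{O(\sqrt c)}$ steps, using only terminologies as hypotheses.*

*Proof.* Here $d\le1$ and $g\le\sigma$. Before each equivalence query, use membership queries to compute the set $\mathcal H'$ of all inclusions $C_u\sqsubseteq A$ and $A\sqsubseteq a$ entailed by $\mathcal O$, where $C\sqsubseteq D\in\mathcal H$, $A$ is a concept name, and $a$ is an atom occurring in $D$.

We show by induction on the height of $D_v$ that $C_u\sqsubseteq_{\mathcal O}D_v$ implies $C_u\sqsubseteq_{\mathcal H'}D_v$. Let $a$ be a conjunct of $D_v$. If $a$ is a concept name, then $C_u\sqsubseteq a\in\mathcal H'$. If $a$ is a restriction supported by $C_u$, the induction hypothesis applies. Otherwise, by Lemma 1, $a$ is supported by the right-hand side of some $L\sqsubseteq R\in\mathcal O$ with $C_u\sqsubseteq_{\mathcal O}L$. Since $R$ contains a role name, $L$ is a concept name. Then $\mathcal H'$ contains $C_u\sqsubseteq L$ and $L\sqsubseteq a$.

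Thus $\mathcal O\models\mathcal H'$ and $\mathcal H'\models\mathcal H$. Merging inclusions with the same concept name on the left turns $\mathcal H'$ into a terminology. Submit it in place of $\mathcal H$, and output it if it is accepted. Any counterexample to $\mathcal H'$ is also one to $\mathcal H$. □

## 4 Lower bounds

We now show that the exponent in Theorem 2 cannot be improved at any depth.

**Theorem 3.** *Let $d\ge1$, $k\ge2$, $n=k^d$ and $2\le b\le n$. There is a family of $\mathcal{EL}$ ontologies of interaction depth $d$, with a common vocabulary of size $\Theta(n)$, with $c=\Theta(kn)$ and $|\mathcal O|=\Theta((b+dk)n)$, such that the following holds. For every learner there are a target in the family and a truthful oracle for which the learner does not halt within $b^{n/2}-2$ steps, although all counterexamples given in that time have size $O(n)$. For $d=1$ the ontologies are terminologies.*

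*Proof.* For a word $w=w_1\cdots w_n\in\{s_1,\dots,s_b\}^n$ of role names, let $\exists w.C$ abbreviate $\exists w_1.\cdots\exists w_n.C$. The ontology $\mathcal O_w$ consists of

$$\begin{aligned}
Y_i&\sqsubseteq\exists s_1.Y_{i+1}\sqcap\dots\sqcap\exists s_b.Y_{i+1} &&(0\le i<n), &&(1)\\
A_i&\sqsubseteq Y_0\sqcap\exists w.M_1 &&(1\le i\le b), &&(2)\\
Y_0\sqcap\exists r_1.\exists w.M_j\sqcap\dots\sqcap\exists r_k.\exists w.M_j&\sqsubseteq\exists w.M_{j+1} &&(1\le j<d), &&(3)\\
Y_0\sqcap\exists r_1.\exists w.M_d\sqcap\dots\sqcap\exists r_k.\exists w.M_d&\sqsubseteq B. && &&(4)
\end{aligned}$$

The size bounds are immediate. The canonical model of $Y_i$ contains no $M_j$, and that of $\exists u.M_j$ is just a path. So $\alpha$ feeds $\beta$ iff some $M_j$ occurs on the right of $\alpha$ and on the left of $\beta$. The depth is therefore $d$.

Consider the complete tree of height $d$ in which each inner node is labelled $Y_0$ and has one successor for each of $r_1,\dots,r_k$. A labelling $\tau$ of its $n$ leaves by names from $\{Y_0,A_1,\dots,A_b\}$ defines a concept $V_\tau$ of size $O(n)$. Call $\tau$ *full* if it does not use $Y_0$. Let $\mathcal B$ consist of (1) and all $A_i\sqsubseteq Y_0$, and put

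$$\mathcal O_0=\mathcal B\cup\{V_\tau\sqsubseteq B\mid\tau\text{ is full}\}.$$

Then $\mathcal O_w\models\mathcal O_0$ for all $w$. Say that $w$ *occurs* in an inclusion if it labels a downward path in the tree of either side.

*Claim 1.* If $w$ does not occur in $C\sqsubseteq D$, then $\mathcal O_w$ entails this inclusion iff $\mathcal O_0$ does.

Suppose that $\mathcal O_w$ entails it, and let $\mathcal I=\mathcal I_{C,\mathcal O_0}$. Let $Z_1=\bigcup_iA_i^{\mathcal I}$. Let $Z_{j+1}$ consist of the elements of $Y_0^{\mathcal I}$ that have an $r_l$-successor in $Z_j$ for every $l\le k$. Obtain $\mathcal J$ by attaching to each element of $Z_j$, for $j\le d$, a fresh $w$-path whose only label is $M_j$ at its end.

All elements of $M_j^{\mathcal I}$ and their ancestors lie in $T_C$, where $w$ does not occur. Hence $(\exists w.M_j)^{\mathcal J}=Z_j$. Every element of $Z_{d+1}$ satisfies $V_\tau$ for some full $\tau$, and so belongs to $B^{\mathcal I}$. It follows that $\mathcal J\models\mathcal O_w$. Thus $T_D$ maps homomorphically to $\mathcal J$, root to root.

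Since $w$ does not occur in $D$, the image contains no end of a fresh path. The other fresh nodes are unlabelled, and each fresh path starts in $Y_0^{\mathcal I}$, where (1) already provides a $w$-path. Redirecting the map along these paths shows that the root satisfies $D$ in $\mathcal I$. This proves Claim 1.

*Claim 2.* If $\mathcal H$ has fewer than $b^n$ inclusions, then some inclusion of size $O(n)$, in which at most two words $w$ occur, is entailed by exactly one of $\mathcal H$ and $\mathcal O_0$.

If $\mathcal H\not\models\mathcal O_0$, an inclusion of $\mathcal O_0$ will do. So assume $\mathcal H\models\mathcal O_0$, and let $\mathcal I_\tau=\mathcal I_{V_\tau,\mathcal B}$. These interpretations share one underlying tree, namely that of $V_\tau$ with a complete $b$-ary tree of height $n$ attached at every node. In it, each node has at most one successor per role. If $\tau$ is not full, no $V_{\tau'}$ with $\tau'$ full holds anywhere in $\mathcal I_\tau$, and so $\mathcal I_\tau\models\mathcal O_0$.

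We show that $\mathcal I_\tau\not\models\mathcal H$ for some non-full $\tau$. Suppose otherwise. For full $\tau$, the root of $\mathcal I_\tau$ satisfies $V_\tau$ but not $B$, so some inclusion of $\mathcal H$ is violated. The violation is at the root, because every other subtree also appears in a non-full interpretation. Since there are $b^n$ full labellings, two of them, $\tau\ne\tau'$, violate the same $L\sqsubseteq R\in\mathcal H$ at the root.

Let $\tau''$ equal $\tau$ where $\tau$ and $\tau'$ agree, and $Y_0$ elsewhere. The labels of $\mathcal I_{\tau''}$ are the intersections of those of $\mathcal I_\tau$ and $\mathcal I_{\tau'}$. There is only one root- and edge-preserving map from $T_L$ to the common tree, so the root of $\mathcal I_{\tau''}$ satisfies $L$. It does not satisfy $R$. As $\tau''$ is not full, this is a contradiction.

So take a non-full $\tau$ and an inclusion $L\sqsubseteq R\in\mathcal H$ violated in $\mathcal I_\tau$ at the node reached by a role word $u$. Then $\mathcal B\models V_\tau\sqsubseteq\exists u.L$, and hence $\mathcal H\models V_\tau\sqsubseteq\exists u.R$. Since successors are unique, $\exists u.R$ fails at the root, and so does one of its paths $\pi$, of the form $\exists u'.A$ or $\exists u'.\top$. Choose $u'$ shortest. All but its last letter then follow a path of $\mathcal I_\tau$, which has at most $d$ edges $r_l$ followed by at most $n$ edges $s_i$. The inclusion $V_\tau\sqsubseteq\pi$ thus meets both size requirements. It is entailed by $\mathcal H$ and refuted by the model $\mathcal I_\tau$ of $\mathcal O_0$. This proves Claim 2.

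During the first $T\le b^{n/2}-2$ steps, let the oracle answer membership queries according to $\mathcal O_0$ and equivalence queries according to Claim 2. A membership query has size at most $T$, and each of its nodes ends at most one path of length $n$. So at most $T(T+2)\le b^n-2$ words occur in membership queries and counterexamples. By Claim 1, all answers are truthful for at least two targets $\mathcal O_w$ and $\mathcal O_{w'}$.

These targets are not equivalent. The inclusion $A_1\sqsubseteq\exists w.M_1$ follows from $\mathcal O_w$ but not from $\mathcal O_0$, and hence, by Claim 1, not from $\mathcal O_{w'}$. So a correct learner cannot yet have halted. □

For $b=n$, each of $|\mathcal O|$, $\sigma$, $c$, $g$ and $m$ is at most $n^{O(1)}$, while $n=\Theta(c^{d/(d+1)})$. The lower bound $n^{n/2}-2$ therefore matches Theorem 2 and Corollary 1 up to the constant in the exponent. If also $k=2$, the depth is $\log_2n$ and the bound becomes $\sigma^{\Omega(c)}$, which matches enumeration. Finally, taking $b=k$ shows that, for each fixed $d\ge1$, the complexity in terms of $N=|\mathcal O|$ alone is $N^{\Theta(N^{d/(d+1)})}$, up to a polynomial in $m$.

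## 5 Conclusion

The cost of exactly learning $\mathcal{EL}$ ontologies of interaction depth $d$ has exponent $\Theta(c^{d/(d+1)})$. Terminologies lie on the first superpolynomial level of this hierarchy, and every fixed level admits a subexponential learner. We have not optimised the polynomial factors, including the dependence on $m$, which is quadratic in [6], and we have not implemented the algorithm. Natural next steps are to measure $d_t$ for small $t$ on existing ontologies and to extend the bounds to role inclusions.
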